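# A short proof of asymptotic normality for the semi-parametric minimum distance from independence estimator

Claude

*Autonomous unpublished manuscript*

**Summary** Komunjer and Santos (2010) estimate the model $Y=m_\alpha(X,U)$, $\alpha=(\theta,h)$, by minimizing a Cramér–von Mises distance from independence over a sieve. Their main theorem states that $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal. We give a short, self-contained proof of this theorem, and of the consistency and rate results behind it, from Bernstein's inequality and the classical central limit theorem. Our identification, entropy, smoothness and sieve conditions are implied by those used in the original proof. They include one that is used there without being listed: small perturbations of the estimator must remain in the sieve. An example shows that the theorem is false if this condition is omitted.

**Keywords:** *Asymptotic normality*, *Minimum distance*, *Non-separable models*, *Sieve estimation*.

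## 1. INTRODUCTION

When a structural model is identified by the independence of its latent and exogenous variables, it can be estimated by making those variables look as independent as possible in the sample. Komunjer and Santos (2010), KS hereafter, carry this out for non-separable models $Y=m_\alpha(X,U)$ whose parameter $\alpha=(\theta,h)$ includes an unknown function. They reach the asymptotic normality of $\hat\theta$ (their Theorem 4.1) in several stages. These include a Donsker theorem for a class indexed jointly by $(\alpha,x,u)$, two Fréchet derivatives of the population criterion, an iterative improvement of the rate of convergence, and a comparison with the minimizer of a smoothed criterion.

In this paper, we show that all four stages can be removed by using throughout that the criterion is a squared $L^2(\mu)$ norm. First, the sampling error can be bounded for each fixed $(x,u)$ and then integrated, so no supremum over $(x,u)$ is needed. Second, one triangle inequality gives both consistency and the rate. Third, expanding a square shows that the fitted residual is asymptotically orthogonal to a fixed vector of functions. This is the normal equation of a least squares problem, and solving it for $\hat\theta$ gives the theorem.

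We obtain the full conclusion of KS under the hypotheses that their proof uses, several of which we weaken. For instance, the sieve modulus $\tau_n$ may be $o(n^{1/2})$, in place of $o(n^\gamma)$ with $\gamma<1/4$. The hypotheses used in KS differ from the printed list in two substantive ways, and we state both explicitly. The local conditions are applied to differences of parameters and along segments joining them. Also, small perturbations of the estimator are taken to stay in the sieve (our Assumption 4.2). Without a condition of the latter kind the conclusion fails.

Estimation by distance from independence goes back to Manski (1983) and Brown and Wegkamp (2002). Linton et al. (2008) and Torgovitsky (2017) study versions with a first-step estimator. The only earlier proof we know of the theorem considered here is that of KS, but our tools have familiar sources. The triangle inequality argument is that of Pakes and Pollard (1989) for finitely many moments. Perturbing a sieve estimator along a Riesz representer comes from Shen (1997) and Ai and Chen (2003), and KS use it too. Chaining is classical (see van der Vaart and Wellner, 1996), and we bound differences of indicators as in Chen et al. (2003) and KS. Forneron (2023), who studies a sieve estimator with a continuum of simulated moments, also integrates bounds that hold for each moment separately.

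Sections 2, 3 and 4 treat consistency, the rate of convergence and asymptotic normality, respectively. Section 5, on which the proof does not depend, examines Assumption 4.2 in an example. Section 6 concludes. The complete argument is in Appendices B–D and uses no result of KS.

## 2. MINIMUM DISTANCE FROM INDEPENDENCE ESTIMATION

The observables $Y\in\mathbb R$ and $X\in\mathcal X\subseteq\mathbb R^{d_x}$ satisfy

$$Y=m_{\alpha_0}(X,U),\qquad U\sim U(0,1),\qquad U\perp X. \tag{2.1}$$

The true value $\alpha_0=(\theta_0,h_0)$ lies in $\mathcal A=\Theta\times\mathcal H$, where $\Theta\subset\mathbb R^{d_\theta}$ and $\mathcal H$ is a set of functions on $\mathcal X\times(0,1)$. We use the norm $\|\alpha\|_c=\|\theta\|+\|h\|_\infty$. Each $m_\alpha$ is measurable and continuously differentiable in $u$, and $\partial m_{\alpha_0}/\partial u>0$.

Let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional cdf and density of $Y$. By (2.1), $F(\cdot|x)$ takes the value $u\in(0,1)$ exactly at $m_{\alpha_0}(x,u)$. The density there equals $[\partial m_{\alpha_0}(x,u)/\partial u]^{-1}$, so $f(\cdot|x)$ is continuous at every such point.

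Fix a finite measure $\mu$ on $\mathcal X\times(0,1)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. For $t=(x,u)$ put

$$
\begin{aligned}
W_\alpha(t)&=E\big[(1\{Y\le m_\alpha(X,u)\}-u)\,1\{X\le x\}\big],\\
W_{\alpha,n}(t)&=\frac1n\sum_{i=1}^n(1\{Y_i\le m_\alpha(X_i,u)\}-u)\,1\{X_i\le x\}.
\end{aligned}
$$

Given a sieve $\mathcal A_n=\Theta\times\mathcal H_n\subseteq\mathcal A$, the estimator $\hat\alpha=(\hat\theta,\hat h)$ is any minimizer of $\|W_{\alpha,n}\|_\mu^2$ over $\mathcal A_n$. As in KS, a minimizer is taken to exist. Our assumptions carry the numbers of their counterparts in KS.

**ASSUMPTION 2.1.** *(a) The pairs $(Y_i,X_i)$ are independent draws from (2.1); (b) $X$ has a Lebesgue density $f_X$; (c) $f(y|x)$ is bounded.*

**ASSUMPTION 2.2.** *If $\alpha\in\mathcal A$ and $Y=m_\alpha(X,\tilde U)$ almost surely for a uniform $\tilde U$ independent of $X$, then $\alpha=\alpha_0$.*

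**ASSUMPTION 2.3.** *(a) $\mu$ has full support; (b) $\mathcal A$ is compact under $\|\cdot\|_c$; (c) $|m_\alpha(x,u)-m_\beta(x,u)|\le G(x)\|\alpha-\beta\|_c$ for all $\alpha,\beta\in\mathcal A$ and all $(x,u)$, where $E[G(X)]<\infty$; (d) for $0<r\le1$, $\mathcal H$ is covered by $N(r)$ sup-norm balls of radius $r$, where $\log N(r)\lesssim r^{-2/3}$; (e) each $\alpha\in\mathcal A$ has approximations $\Pi_n\alpha\in\mathcal A_n$ with $\|\Pi_n\alpha-\alpha\|_c\to0$.*

Part (d) follows from the entropy condition of KS,

$$I\equiv\int_0^1\sqrt{\log N_{[\,]}(\eta^3,\mathcal H,\|\cdot\|_\infty)}\,d\eta<\infty,$$

since monotonicity of the integrand gives $\eta^2\log N_{[\,]}(\eta^3,\mathcal H,\|\cdot\|_\infty)\le I^2$. (Their printed integral omits the logarithm and runs over $(0,\infty)$, which only makes it larger.) We do not need their requirements that $f_X$ be bounded, that $E[G^2(X)]<\infty$, or that $m_\alpha$ be increasing in $u$ when $\alpha\ne\alpha_0$.

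**LEMMA 2.1.** *Under Assumptions 2.1–2.3, $\alpha\mapsto\|W_\alpha\|_\mu$ is continuous on $\mathcal A$ and vanishes exactly at $\alpha_0$.*

To separate the sampling error at $\alpha_0$ from its variation in $\alpha$, let $Z_n=\sqrt n\,W_{\alpha_0,n}$ and define $\Delta_n(\alpha)$ by

$$\sqrt n\,W_{\alpha,n}=\sqrt n\,W_\alpha+Z_n+\Delta_n(\alpha). \tag{2.2}$$

Let $B(\delta)=\{\alpha\in\mathcal A:\|\alpha-\alpha_0\|_c\le\delta\}$. The next lemma is the only uniform stochastic bound that we need.

**LEMMA 2.2.** *Under Assumptions 2.1 and 2.3, for all $n$ and all $\delta>n^{-3/5}$,*

$$E\Big[\sup_{\alpha\in B(\delta)}\|\Delta_n(\alpha)\|_\mu^2\Big]\lesssim\delta^{1/3}.$$

**THEOREM 2.1.** *Under Assumptions 2.1–2.3,*

$$\|W_{\hat\alpha}\|_\mu\le\|W_{\Pi_n\alpha_0}\|_\mu+O_p(n^{-1/2}), \tag{2.3}$$

*and $\|\hat\alpha-\alpha_0\|_c=o_p(1)$.*

## 3. RATE OF CONVERGENCE

Inequality (2.3) already contains the rate, and it remains only to express it in a norm on the parameters. Let $L^2$ be the space of square integrable functions under $f_X(x)\,dx\,du$, and put $\|\alpha\|_s=\|\theta\|+\|h\|_{L^2}$. Directions of differentiation range over $\mathbb V=\mathbb R^{d_\theta}\times\operatorname{span}\mathcal H$, normed by $\|\cdot\|_c$.

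**ASSUMPTION 3.1.** *(a) On a convex set $\mathcal N\subseteq\mathbb V$ containing $B(\delta)$ for some $\delta>0$, the map $\alpha\mapsto m_\alpha\in L^2$ is defined and continuously Fréchet differentiable, with derivative $\dot m_\alpha$; (b) the $u$-marginal of $\mu$ has a bounded density.*

Convexity of $\mathcal N$ records that expansions are taken along segments, as in (D.14) and (D.18) of KS. The set $\mathcal A$ need not be convex, and the Hölder condition that KS place on $f$ is not needed. Define

$$(Kg)(x,u)=E[g(X,u)1\{X\le x\}],\qquad D_\alpha[\pi]=K\big(f_\alpha\,\dot m_\alpha[\pi]\big),$$

where $f_\alpha(x,u)=f(m_\alpha(x,u)|x)$. The following lemma shows that $D_\alpha$ serves as the derivative of $W_\alpha$.

**LEMMA 3.1.** *Under Assumptions 2.1 and 3.1: (a) if $\alpha,\alpha+\pi\in\mathcal N$, then*

$$W_{\alpha+\pi}-W_\alpha=\int_0^1D_{\alpha+\rho\pi}[\pi]\,d\rho;$$

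*(b) $\|D_\alpha[\pi]-D_{\alpha_0}[v]\|_\mu\to0$ as $\alpha\to\alpha_0$ in $\mathcal N$ and $\pi\to v$ in $\mathbb V$.*

The weak norm of KS is $\|\pi\|_w=\|D_{\alpha_0}[\pi]\|_\mu$.

**ASSUMPTION 3.2.** *(a) $\|\alpha-\alpha_0\|_w\lesssim\|W_\alpha\|_\mu\lesssim\|\alpha-\alpha_0\|_s$ for $\alpha\in\mathcal A$ near $\alpha_0$; (b) $\|\alpha-\beta\|_s^2\le\tau_n\|\alpha-\beta\|_w^2$ for $\alpha,\beta\in\mathcal A_n$, where $1\le\tau_n=o(n^{1/2})$; (c) $\|\Pi_n\alpha_0-\alpha_0\|_s=O(n^{-1/2})$.*

KS write $\tau_n$ as a supremum over $\mathcal A_n$, and apply it to differences in their (C.21). Part (b) is that usage, with a weaker growth restriction. Part (c) restricts the approximation rate at $\alpha_0$ only.

**THEOREM 3.1.** *Under Assumptions 2.1–2.3, 3.1 and 3.2, $\|W_{\hat\alpha}\|_\mu=O_p(n^{-1/2})$ and*

$$\|\hat\alpha-\alpha_0\|_s=O_p\big(\sqrt{\tau_n/n}\big)=o_p(n^{-1/4}).$$

Under the growth restriction of KS, this improves their stated rate from $o_p(n^{-1/4})$ to $o_p(n^{-3/8})$.

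## 4. ASYMPTOTIC NORMALITY

As in partitioned regression, we isolate $\theta$ by projecting out the directions due to $h$. Let $\mathcal T$ be the closed linear span in $L^2(\mu)$ of $\{D_{\alpha_0}[(0,h-h_0)]:h\in\mathcal H\}$. For the $j$th unit vector $e_j$, let $R_j$ be the component of $D_{\alpha_0}[(e_j,0)]$ orthogonal to $\mathcal T$. Put

$$R=(R_1,\dots,R_{d_\theta})',\qquad \Sigma^*=\int RR'\,d\mu.$$

These are the objects $R_{h^*}$ and $\Sigma^*$ of KS. For $\alpha\in\mathcal A$ we have $D_{\alpha_0}[\alpha-\alpha_0]-R'(\theta-\theta_0)\in\mathcal T$, and therefore

$$\langle R,D_{\alpha_0}[\alpha-\alpha_0]\rangle=\Sigma^*(\theta-\theta_0). \tag{4.1}$$

**ASSUMPTION 4.1.** *(a) $\Sigma^*$ is non-singular; (b) for each sufficiently small $\lambda\in\mathbb R^{d_\theta}$ there is $v^\lambda\in\mathcal A$ with $D_{\alpha_0}[v^\lambda]=\lambda'[\Sigma^*]^{-1}R$; (c) for $\alpha\in\mathcal A$ near $\alpha_0$ and $\pi=\alpha-\alpha_0$, the function $\rho\mapsto D_{\alpha_0+\rho\pi}[\pi](t)$ is differentiable on $[0,1]$, and*

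$$\int\sup_{\rho\in[0,1]}\Big|\frac{d}{d\rho}D_{\alpha_0+\rho\pi}[\pi](t)\Big|\,d\mu(t)\lesssim\|\pi\|_s^2;$$

*(d) $R$ is bounded.*

KS write the projection of $D_{\alpha_0}[(e_j,0)]$ on $\mathcal T$ as $D_{\alpha_0}[(0,h_j^*)]$, and assume that $v^\lambda=([\Sigma^*]^{-1}\lambda,-h^*[\Sigma^*]^{-1}\lambda)$ lies in $\mathcal A$ for small $\lambda$. This gives (b) by linearity. They also assume that $D_{\alpha_0}[\pi]$ is bounded for $\pi\in\mathcal A$, which gives (d) on taking $\pi=v^\lambda$. Part (c) is the first of their two derivative bounds, in the direction in which their (D.15) applies it. We do not need the second.

A first-order condition also requires that the estimator have room to move.

**ASSUMPTION 4.2.** *For each sufficiently small $\lambda$ there are possibly random $v_n\in\mathbb V$ with $\|v_n-v^\lambda\|_c=o_p(1)$ such that $P(\hat\alpha+\varepsilon_nv_n\in\mathcal A_n)\to1$ for every deterministic sequence $0<\varepsilon_n=o(n^{-1/2})$.*

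KS assert this property, with $v_n=\Pi_nv^\lambda$, just before their (D.18). Section 5 gives a primitive sufficient condition for it, and shows that their listed assumptions alone imply neither the property nor the theorem.

Let $\psi_i(t)=(1\{U_i\le u\}-u)1\{X_i\le x\}$, so that $Z_n=n^{-1/2}\sum_i\psi_i$, and let $\Sigma(t,\tilde t)=E[\psi_1(t)\psi_1(\tilde t)]$.

**THEOREM 4.1.** *Under Assumptions 2.1–2.3, 3.1, 3.2, 4.1 and 4.2,*

$$\sqrt n(\hat\theta-\theta_0)=-[\Sigma^*]^{-1}\frac1{\sqrt n}\sum_{i=1}^n\langle R,\psi_i\rangle+o_p(1). \tag{4.2}$$

*Consequently $\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathcal L}N(0,\Sigma)$, with*

$$\Sigma=[\Sigma^*]^{-1}\Big[\iint R(t)R(\tilde t)'\,\Sigma(t,\tilde t)\,d\mu(t)\,d\mu(\tilde t)\Big][\Sigma^*]^{-1}.$$

## 5. EXAMPLE

For convex sieves, Assumption 4.2 follows from an interiority condition on the true parameter.

**LEMMA 5.1.** *Let Assumptions 2.1–2.3, 3.1 and 4.1(a)–(b) hold. If each $\mathcal A_n$ is convex and $\alpha_0+v^\lambda\in\mathcal A$ for all small $\lambda$, then Assumption 4.2 holds.*

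To see what happens without interiority, let $X\sim U(0,1)$, let $\mu$ be Lebesgue measure on $(0,1)^2$, and let $\Lambda$ be the logistic cdf. Take $\Theta=[-1,1]$, $h_0=0$ and

$$m_\alpha(x,u)=\theta+h(u)+\Lambda^{-1}(u),\qquad \mathcal H=\Big\{\sum_{k\ge1}a_k\sin(2\pi ku):|a_k|\le10^{-k}\Big\}.$$

Let $\mathcal H_n$ retain the first $\lceil\log n\rceil$ terms. Appendix E checks that, for every $\theta_0\in\Theta$, Assumptions 2.1–4.1 hold both in our form and in that of KS (with the entropy integral read as $I$), and that $\Sigma>0$.

If $|\theta_0|<1$, then Lemma 5.1 and Theorem 4.1 apply. If $\theta_0=1$, then $\sqrt n(\hat\theta-\theta_0)\le0$ in every sample, so the limit cannot be $N(0,\Sigma)$. Thus Assumption 4.2 cannot be omitted.

## 6. CONCLUSION

Under the conditions used by KS, including the availability of small perturbations within the sieve, the limit theory of their estimator follows from one maximal inequality and the geometry of least squares. The argument also gives the rate $O_p(\sqrt{\tau_n/n})$ in the norm $\|\cdot\|_s$, and allows the sieve modulus to be $o(n^{1/2})$.

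## REFERENCES

Ai, C. and X. Chen (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica 71*, 1795–843.

Brown, D. J. and M. H. Wegkamp (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica 70*, 2035–51.

Chen, X., O. Linton and I. Van Keilegom (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica 71*, 1591–608.

Forneron, J.-J. (2023). A sieve-SMM estimator for dynamic models. *Econometrica 91*, 943–77.

Komunjer, I. and A. Santos (2010). Semi-parametric estimation of non-separable models: a minimum distance from independence approach. *Econometrics Journal 13*, S28–S55.

Linton, O., S. Sperlich and I. Van Keilegom (2008). Estimation of a semiparametric transformation model. *Annals of Statistics 36*, 686–718.

Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica 51*, 305–19.

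Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. *Econometrica 57*, 1027–57.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics 25*, 2555–91.

Torgovitsky, A. (2017). Minimum distance from independence estimation of nonseparable instrumental variables models. *Journal of Econometrics 199*, 35–48.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes: With Applications to Statistics*. New York: Springer.

## APPENDIX A: NOTATION AND DEFINITIONS

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ depending only on the model and on $\mu$. Applied to elements of $L^2(\mu)$, the symbols $O_p$ and $o_p$ refer to $\|\cdot\|_\mu$. Probabilities and expectations are outer ones where necessary.

Let $\mathbb G_ng=n^{-1/2}\sum_i(g(Y_i,X_i)-Eg)$. If $|g|\le1$ and $Eg^2\le\sigma^2$, Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.9) gives

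$$P\big(|\mathbb G_ng|>2\sigma\sqrt z+3z/\sqrt n\big)\le2e^{-z},\qquad z>0.$$

For $M$ such functions, replace $z$ by $z+\log 2M$, take a union bound and integrate over $z$. This yields

$$\Big(E\max_{j\le M}|\mathbb G_ng_j|^2\Big)^{1/2}\lesssim\sigma\sqrt{\log 2M}+\frac{\log 2M}{\sqrt n}. \tag{A.1}$$

## APPENDIX B: PROOFS FOR SECTION 2

**Proof of Lemma 2.1:** Conditioning on $X$ gives

$$W_\alpha(x,u)=E\big[\{F(m_\alpha(X,u)|X)-u\}\,1\{X\le x\}\big]. \tag{B.1}$$

Hence $W_{\alpha_0}=0$ and $|W_\alpha-W_\beta|\le(\sup f)\,E[G(X)]\,\|\alpha-\beta\|_c$, which proves continuity.

Suppose that $\|W_\alpha\|_\mu=0$. By dominated convergence, (B.1) is continuous in $(x,u)$. As $\mu$ has full support, $W_\alpha$ vanishes throughout $\mathcal X\times(0,1)$. Fix $u$. By inclusion–exclusion, the function $\{F(m_\alpha(\cdot,u)|\cdot)-u\}f_X$ integrates to zero over every cube with vertices in $\mathcal X$. By Lebesgue's differentiation theorem it is zero almost everywhere. (Each density point $x$ of $\mathcal X$ lies in arbitrarily small such cubes: as $r\to0$, only a vanishing fraction of the points $z\in x-[0,r]^{d_x}$ give a cube $z+[0,r]^{d_x}$ with a vertex outside $\mathcal X$.)

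Thus, almost surely, $m_\alpha(X,u)=m_{\alpha_0}(X,u)$ for all rational $u$, and by continuity for all $u$. So $Y=m_\alpha(X,U)$, and Assumption 2.2 gives $\alpha=\alpha_0$. □

**Proof of Lemma 2.2:** Fix $t=(x,u)$ and put $g_\alpha=1\{Y\le m_\alpha(X,u),\,X\le x\}$, so that $\Delta_n(\alpha)(t)=\mathbb G_n(g_\alpha-g_{\alpha_0})$. If $\|\alpha-\beta\|_c\le r$, Assumptions 2.3(c) and 2.1(c) give

$$|g_\alpha-g_\beta|\le b_{\beta,r}\equiv1\{|Y-m_\beta(X,u)|\le rG(X)\},\qquad Eb_{\beta,r}\le Cr, \tag{B.2}$$

where $C=2(\sup f)E[G(X)]$ does not depend on $t$.

We may assume $\delta\le2+\operatorname{diam}\mathcal A$, since $B(\delta)$ does not change beyond that value. Let $r_k=2^{-k}\delta$, and let $J\ge1$ be the first index with $r_J\le n^{-3/5}$. By Assumptions 2.3(b) and (d), $B(\delta)$ contains $r_k$-nets $T_k$ with $T_0=\{\alpha_0\}$ and $\log(2|T_k|)\lesssim r_k^{-2/3}$. For $k\geq1$, link each $\beta\in T_k$ to a point $\beta^-\in T_{k-1}$ within distance $r_{k-1}$. These choices do not involve $t$.

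Every $\alpha\in B(\delta)$ is within $r_J$ of some $\beta\in T_J$, and then (B.2) gives

$$|\mathbb G_n(g_\alpha-g_\beta)|\le\mathbb G_nb_{\beta,r_J}+2\sqrt n\,Eb_{\beta,r_J}.$$

Following the links from $\beta$ to $\alpha_0$, we obtain

$$|\Delta_n(\alpha)(t)|\le S(t)\equiv\sum_{k=1}^J\max_{\beta\in T_k}|\mathbb G_n(g_\beta-g_{\beta^-})|+\max_{\beta\in T_J}|\mathbb G_nb_{\beta,r_J}|+2C\sqrt n\,r_J.$$

By (B.2), inequality (A.1) applies to each maximum over $T_k$ with $\sigma^2=2Cr_k$. Since $n^{-3/5}/2<r_J\le n^{-3/5}<\delta$, summing the geometric series gives

$$(E S(t)^2)^{1/2}\lesssim\sum_{k=1}^J\Big(r_k^{1/6}+\frac{r_k^{-2/3}}{\sqrt n}\Big)+\sqrt n\,r_J\lesssim\delta^{1/6}+n^{-1/10}\le2\delta^{1/6},$$

uniformly in $t$. Finally, $\sup_{B(\delta)}\|\Delta_n(\alpha)\|_\mu^2\le\int S^2d\mu$. Take expectations and apply Tonelli's theorem. □

**Proof of Theorem 2.1:** Since $EZ_n(t)^2\le1$, we have $Z_n=O_p(1)$. Lemma 2.2 with a large fixed $\delta$, together with (2.2), then gives

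$$\eta_n\equiv\sup_{\alpha\in\mathcal A}\|W_{\alpha,n}-W_\alpha\|_\mu=O_p(n^{-1/2}).$$

By the definition of $\hat\alpha$,

$$\|W_{\hat\alpha}\|_\mu\le\|W_{\hat\alpha,n}\|_\mu+\eta_n\le\|W_{\Pi_n\alpha_0,n}\|_\mu+\eta_n\le\|W_{\Pi_n\alpha_0}\|_\mu+2\eta_n,$$

which is (2.3). The right side is $o_p(1)$ by Lemma 2.1 and Assumption 2.3(e). By Lemma 2.1 and compactness, $\|W_\alpha\|_\mu$ is bounded away from zero outside each neighbourhood of $\alpha_0$. Consistency follows. □

## APPENDIX C: PROOFS FOR SECTION 3

**Proof of Lemma 3.1:** Jensen's inequality gives $(Kg)(x,u)^2\le E[g(X,u)^2]$. By Assumption 3.1(b), $K$ is therefore a bounded operator from $L^2$ to $L^2(\mu)$.

(a) The curve $\rho\mapsto m_{\alpha+\rho\pi}$ is continuously differentiable in $L^2$, so

$$m_{\alpha+\rho\pi}=m_\alpha+\int_0^\rho\dot m_{\alpha+z\pi}[\pi]\,dz.$$

Computing the integral pointwise, with a jointly measurable integrand, gives a version of the curve that is absolutely continuous in $\rho$ for almost every $(x,u)$. Since $f$ is bounded, integration by substitution yields

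$$F(m_{\alpha+\pi}|x)-F(m_\alpha|x)=\int_0^1f_{\alpha+\rho\pi}\,\dot m_{\alpha+\rho\pi}[\pi]\,d\rho.$$

Apply $K$, and use (B.1) and Fubini's theorem.

(b) Since $K$ and $f$ are bounded,

$$\|D_\alpha[\pi]-D_{\alpha_0}[v]\|_\mu\lesssim\|\dot m_\alpha[\pi]-\dot m_{\alpha_0}[v]\|_{L^2}+\|(f_\alpha-f_{\alpha_0})\,\dot m_{\alpha_0}[v]\|_{L^2}.$$

The first term tends to zero by Assumption 3.1(a). Also $m_\alpha\to m_{\alpha_0}$ in $L^2$ and $f(\cdot|x)$ is continuous at $m_{\alpha_0}(x,u)$, so $f_\alpha\to f_{\alpha_0}$ in measure. The second term tends to zero by dominated convergence. □

**Proof of Theorem 3.1:** Assumptions 3.2(a) and (c) give $\|W_{\Pi_n\alpha_0}\|_\mu=O(n^{-1/2})$, so (2.3) gives the first claim. By consistency, Assumption 3.2(a) applies to $\hat\alpha$ with probability tending to one, and then

$$\|\hat\alpha-\Pi_n\alpha_0\|_s\le\sqrt{\tau_n}\,\|\hat\alpha-\Pi_n\alpha_0\|_w\lesssim\sqrt{\tau_n}\,\big(\|W_{\hat\alpha}\|_\mu+\|W_{\Pi_n\alpha_0}\|_\mu\big)=O_p\big(\sqrt{\tau_n/n}\big).$$

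Adding $\|\Pi_n\alpha_0-\alpha_0\|_s=O(n^{-1/2})$ gives the second claim. □

## APPENDIX D: PROOFS FOR SECTION 4

**Proof of Theorem 4.1:** By consistency, there are constants $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$ and $P(\hat\alpha\in B(\delta_n/2))\to1$. Put $c_n=\delta_n^{1/7}$. Lemma 2.2 gives

$$\sup_{\alpha\in B(\delta_n)}\|\Delta_n(\alpha)\|_\mu=O_p(\delta_n^{1/6})=o_p(c_n). \tag{D.1}$$

By (2.2) and Theorem 3.1, the scaled residual $\hat e=\sqrt n\,W_{\hat\alpha,n}$ therefore satisfies

$$\hat e=\sqrt n\,W_{\hat\alpha}+Z_n+o_p(1)=O_p(1). \tag{D.2}$$

We first derive the normal equation. Fix a small $\lambda$, take $v_n$ from Assumption 4.2, and set $\beta=\hat\alpha+c_nn^{-1/2}v_n$. With probability tending to one, both $\hat\alpha$ and $\beta$ lie in $\mathcal A_n\cap B(\delta_n)\subseteq\mathcal N$. By (2.2), Lemma 3.1 and (D.1),

$$
\begin{aligned}
\sqrt n\,W_{\beta,n}
&=\hat e+c_n\int_0^1D_{\hat\alpha+\rho(\beta-\hat\alpha)}[v_n]\,d\rho+\Delta_n(\beta)-\Delta_n(\hat\alpha)\\
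&=\hat e+c_n\big(D_{\alpha_0}[v^\lambda]+o_p(1)\big).
\end{aligned}
$$

Since $\hat\alpha$ minimizes the criterion over $\mathcal A_n$, expanding the square and using $\hat e=O_p(1)$ and $c_n\to0$ gives

$$0\le\frac{\|\sqrt n\,W_{\beta,n}\|_\mu^2-\|\hat e\|_\mu^2}{2c_n}=\langle D_{\alpha_0}[v^\lambda],\hat e\rangle+o_p(1)=\lambda'[\Sigma^*]^{-1}\langle R,\hat e\rangle+o_p(1).$$

Taking for $\lambda$ a small positive and a small negative multiple of each unit vector, we obtain

$$\langle R,\hat e\rangle=o_p(1). \tag{D.3}$$

We now solve this equation for $\hat\theta$. Put $\pi=\hat\alpha-\alpha_0$. Identity (4.1) and Lemma 3.1(a) give the first equality below. The Mean Value Theorem and Assumptions 4.1(c)–(d) give the inequality, and Theorem 3.1 gives the order:

$$\big\|\langle R,W_{\hat\alpha}\rangle-\Sigma^*(\hat\theta-\theta_0)\big\|=\Big\|\int_0^1\langle R,D_{\alpha_0+\rho\pi}[\pi]-D_{\alpha_0}[\pi]\rangle\,d\rho\Big\|\lesssim\|\pi\|_s^2=o_p(n^{-1/2}).$$

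Substituting (D.2) into (D.3) thus yields

$$\Sigma^*\sqrt n(\hat\theta-\theta_0)+\langle R,Z_n\rangle=o_p(1),$$

which is (4.2). The vectors $\langle R,\psi_i\rangle$ are i.i.d., bounded and centred. By Fubini's theorem their covariance matrix is $\iint R(t)R(\tilde t)'\Sigma(t,\tilde t)\,d\mu(t)\,d\mu(\tilde t)$. The central limit theorem in $\mathbb R^{d_\theta}$ completes the proof. □

## APPENDIX E: DETAILS OF THE EXAMPLE

**Proof of Lemma 5.1:** We use a convex combination, as in Shen (1997). Let $v_n=\Pi_n(\alpha_0+v^\lambda)-\hat\alpha$. Theorem 2.1 and Assumption 2.3(e) give $\|v_n-v^\lambda\|_c=o_p(1)$. For $0<\varepsilon\le1$,

$$\hat\alpha+\varepsilon v_n=(1-\varepsilon)\hat\alpha+\varepsilon\,\Pi_n(\alpha_0+v^\lambda)\in\mathcal A_n. \qquad\square$$

**Verification of the example:** The conditional density is logistic, hence bounded and Lipschitz. The map $\alpha\mapsto m_\alpha$ is affine and satisfies Assumption 2.3(c) with $G=1$. Each $m_\alpha$ is increasing in $u$, because $|h'|<1$ and $(\Lambda^{-1})'\ge4$. The quantile function of $Y$ determines $\theta+h$, and hence $\alpha$, since $h$ integrates to zero. The geometric bounds on the coefficients give compactness, bracketing entropy $O(\log^2(2/r))$, and sup-norm approximation error $O(n^{-2})$.

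For a direction $v=(v_\theta,v_h)$ write $p=v_\theta+v_h$, and for $\alpha\in\mathcal A$ write $q=\theta-\theta_0+h$. Then

$$W_\alpha(t)=x\{\Lambda(\Lambda^{-1}(u)+q(u))-u\},\qquad D_\alpha[v](t)=x\,\Lambda'(\Lambda^{-1}(u)+q(u))\,p(u).$$

In particular, $D_{\alpha_0}[v](t)=xu(1-u)p(u)$. Since $|q|\le3$ and $|(\log\Lambda')'|\le1$, the functions $|W_\alpha|$ and $|D_{\alpha_0}[\alpha-\alpha_0]|$ are within a factor $e^3$ of each other. This gives Assumption 3.2(a).

If $p$ has $k$ sine terms, then $\|p\|_\infty^2\le(2k+1)\|p\|_{L^2}^2$. So at least half of $\int p^2du$ comes from points at distance at least $1/(8k+4)$ from $\{0,1\}$. As $\|v\|_s^2\le2\|p\|_{L^2}^2$, it follows that $\tau_n=O(\log^2n)$, even over the linear span of the sieve.

Symmetry about $u=1/2$ gives $h^*=0$, $R(t)=xu(1-u)$ and $v^\lambda=(\lambda/\Sigma^*,0)$. Together with the boundedness of $\Lambda'$ and $\Lambda''$, this verifies Assumption 4.1 in both forms. Finally,

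$$\langle R,\psi_i\rangle=\frac{1-X_i^2}{2}\int_0^1u(1-u)(1\{U_i\le u\}-u)\,du$$

is non-degenerate, so $\Sigma>0$. □
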